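# The Price of State Perception in Convex Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much performance a projected gradient-flow controller loses when it is fed a state estimate, for instance from a neural network, with error at most $\delta$. We consider stable plants with an affine steady-state map and a constant unknown disturbance, smooth convex costs on inputs and states, and a compact convex input set. Existing input-to-state stability analyses treat the perception error as an arbitrary gradient error, which permits an excess cost linear in the condition number $\kappa$. We show that, in the low-gain limit, the asymptotic peak excess cost is at most
$$\ell_x\delta^2\Big(\tfrac12+\min\big\{\tfrac23(m-1),\ \tfrac18\ln\kappa\big\}\Big),$$
where $m$ is the number of inputs and $\ell_x$ is the smoothness constant of the state cost. This order is sharp for every $m$ and $\kappa$, and the constant $1/8$ is sharp when $m$ is unrestricted. Without strong convexity, a time-varying error in a single scalar state can cost nearly $m\ell_x\delta^2/2$. Finally, a slower, averaged controller attains the price $\ell_x\delta^2/2$ in the low-gain limit, and no deterministic controller does better in the worst case.

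## I. Introduction

Feedback optimization steers a physical system to an optimal equilibrium by running an optimization method in closed loop [3], [4]. In robotics and autonomous driving, the state needed by this method is often reconstructed from camera images. The reconstruction error does not vanish with time, so a designer must decide how accurate the perception has to be.

Cothren, Bianchin, and Dall'Anese [1] analyzed such a loop. Their controller minimizes the sum of an input cost and a state cost, and evaluates the gradient of the latter at the output of a neural network. They bound the norm of the resulting gradient error and apply an input-to-state stability (ISS) estimate for general gradient errors. This route cannot certify an excess cost below order $\kappa\ell_x\delta^2$, because a general gradient error of that norm can cost that much (Remark 1).

This paper asks what a *perception* error costs. A perceived gradient is the exact gradient at a wrong point, and we show that this structure reduces the dependence on $\kappa$ from linear to logarithmic. We study peaks of the cost as well as averages, since the plant is driven by the instantaneous input.

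*Prior works.* The analysis of [1] is extended to sampled-data loops in [2], again through the norm of the gradient error. ISS of gradient flows under additive errors is studied in [7]. Perception errors in other control architectures are treated in [5], [6].

In optimization, Devolder, Glineur, and Nesterov [8] observed that gradients computed at shifted points form an inexact oracle of accuracy $O(\delta^2)$. This gives bounds free of $\kappa$ for averaged iterates, and it underlies Section IV. It does not by itself give such bounds for peaks. The constant $1/4$ in Step 3 of our main proof comes from a known inequality for cocoercive operators [11].

The closest arguments concern the last iterate of the subgradient method. Zamani and Glineur [9] found its exact logarithmic loss using a moving reference point. Beretta, Cesari, Colomboni, and Paudice [10] bounded the loss by the dimension using pairwise obtuse vectors. Those theorems concern step-size errors with exact subgradients and do not cover our loop, but we borrow both ideas. Our constants require more than treating the perceived gradient as an approximate subgradient: with that property alone, our proofs would give $1/4$ and $1$ in place of $1/8$ and $2/3$. Finally, the quadratic example in Section V uses the geometric spectra of Gupta, Balakrishnan, and Ramdas [12], who determined the order of the path length of quadratic gradient flows.

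*Contributions.* Throughout, the steady-state map is affine, both costs are convex, and the disturbance is constant. There are three contributions.

1. We bound the peak excess cost of the controller of [1], accounting for the projection, the plant dynamics, and a small positive gain. For $\kappa=10^6$, the low-gain bound is below $2.23\,\ell_x\delta^2$, whereas a general gradient error can cost $5\cdot10^5\,\ell_x\delta^2$.
2. We show that the worst low-gain price has order $\min\{m,1+\ln\kappa\}$, in units of $\ell_x\delta^2$. Its supremum over $m$ equals $\frac18\ln\kappa$ up to an additive $\frac12$. For unrestricted $\kappa$, we place its slope in $m$ between $\frac12$ and $\frac23$; the exact slope remains open.
3. We show that, in the low-gain limit, everything above $\frac12$ can be removed by a slower controller with $m$ additional states.

*Organization.* Section II formulates the problem, and Section III states the main results. Section IV presents the modified controller. Sections V and VI construct worst-case loops, and Section VII concludes. The main upper bound is proved in the Appendix.

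## II. Preliminaries and Problem Formulation

*Notation.* Norms are Euclidean, and $b_i$ is the $i$-th canonical vector. For a closed convex set $\mathcal C$, $\Pi_{\mathcal C}$ is the projection and $\iota_{\mathcal C}$ is the convex indicator function. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. Differential relations and upper limits of measurable signals are understood up to sets of measure zero.

*Convex analysis.* We use three standard facts; see [13] for background on the first two.

**(F1)** If $\Psi$ is convex and $1$-smooth and $r=\nabla\Psi(y)-\nabla\Psi(z)$, then
$$\Psi(y)\ge\Psi(z)+\langle\nabla\Psi(z),y-z\rangle+\tfrac12\|r\|^2,\qquad \langle r,y-z\rangle\ge\|r\|^2 .$$

**(F2)** Let $F$ be proper, closed, and convex. Its Moreau envelope $F_\lambda(u):=\min_y\{F(y)+\|u-y\|^2/(2\lambda)\}$, $\lambda>0$, is convex in $u$ and continuously differentiable in $(u,\lambda)$. It has the same minimizers and infimum as $F$, and $(F_\eta)_\lambda=F_{\eta+\lambda}$. If $q=\nabla F_\lambda(u)$ and $b=u-\lambda q$, then
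$$q\in\partial F(b),\qquad F_\lambda(u)=F(b)+\tfrac\lambda2\|q\|^2,\qquad \partial_\lambda F_\lambda(u)=-\tfrac12\|q\|^2 .$$

**(F3)** At most $m+1$ vectors of $\mathbb R^m$ can have pairwise negative inner products.

### A. Model of the Plant

We consider the plant
$$\dot x=f(x,u,w),\qquad x(0)\in\mathcal X_0\subseteq\mathbb R^n, \tag{1}$$
where $w$ is constant and unknown. The input takes values in a nonempty compact convex set $\mathcal C\subset\mathbb R^m$ of diameter $R$.

**Assumption 1 (*Steady-state map and stability*).** There are a map $h(u)=Hu+h_w(w)$, with $H\ne0$ known, and a constant $\gamma\ge0$ with the following property. For every Lipschitz input $u:[0,\infty)\to\mathcal C$, solutions of (1) exist for all $t\geq 0$ and satisfy
$$\limsup_{t\to\infty}\|x-h(u)\|\le\gamma\limsup_{t\to\infty}\|\dot u\|. \tag{2}$$

Every linear plant with a Hurwitz state matrix $A_p$ satisfies (2), with $\gamma=\int_0^\infty\|\exp(A_pt)H\|\,dt$. So does a nonlinear plant with affine $h$ whose trajectories remain in the domain of the Lyapunov function of [1, Lemma 1].

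### B. Target Control Problem

The control objective is
$$J^*:=\min_{u\in\mathcal C}J(u),\qquad J(u):=\phi(u)+\psi(h(u)), \tag{3}$$
and $u^*$ denotes a minimizer.

**Assumption 2 (*Costs*).** The functions $\phi:\mathbb R^m\to\mathbb R$ and $\psi:\mathbb R^n\to\mathbb R$ are convex. They are $\ell_u$-smooth and $\ell_x$-smooth, respectively, with $\ell_u\ge0$ and $\ell_x>0$. The function $J$ is $\mu$-strongly convex on $\mathbb R^m$, with $\mu\ge0$.

As in [1], let $\ell:=\ell_u+\ell_x\|H\|^2$. The condition number is $\kappa:=\ell/\mu\in[1,\infty]$, where $\kappa=\infty$ means that strong convexity is not assumed.

### C. Regulation with Perception In-the-loop

The controller of [1, Algorithm 1] is
$$\dot u=v-u,\qquad v=\Pi_{\mathcal C}\big\{u-\eta\big(\nabla\phi(u)+H^\top\nabla\psi(\hat x)\big)\big\}, \tag{4}$$
with gain $\eta>0$ and $u(0)\in\mathcal C$. Since $u(t)$ is an average of $u(0)$ and past values of $v$, it remains in $\mathcal C$, and $\|\dot u\|\le R$.

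**Assumption 3 (*Perception error*).** The estimate $\hat x$ is measurable, and $\|\hat x(t)-x(t)\|\le\delta$ for all $t$.

This covers neural networks with a uniform error bound along the trajectory, as well as noisy images. A *trajectory* is any solution of (1), (4) that satisfies Assumption 3. We define the *price of perception* as
$$P(m,\kappa):=\sup_{\text{instances}}\ \limsup_{\eta\to0}\ \sup_{\text{trajectories}}\ \limsup_{t\to\infty}\ \frac{J(u(t))-J^*}{\ell_x\delta^2}. \tag{5}$$
An instance consists of a plant, a disturbance, costs, a set $\mathcal C$, and $\delta>0$. It must satisfy Assumptions 1–2 with $m$ inputs and condition number at most $\kappa$.

**Problem 1 (*Price of perception*).** Determine how $P(m,\kappa)$ depends on $m$ and $\kappa$.

**Problem 2 (*Optimal use of perception*).** Determine the smallest worst-case price attainable when (4) is replaced by another controller that uses $\hat x$.

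## III. General Analysis of Gradient-Flow Controllers with Perception Error

Define
$$\Gamma:=\frac12+\min\Big\{\frac23(m-1),\ \frac18\ln\kappa\Big\},\qquad \rho:=\big(\sqrt\ell+\gamma\sqrt{\ell_x}\big)\sqrt{2\eta(\Gamma+\eta\ell)} . \tag{6}$$

**Theorem 1 (*Bound on the peak excess cost*).** Let Assumptions 1–3 hold, and let $\eta$ be small enough that $\rho<1$. Then every trajectory satisfies
$$\limsup_{t\to\infty}\big(J(u)-J^*\big)\le\frac{\Gamma+\eta\ell}{(1-\rho)^2}\,\ell_x\delta^2,\qquad \limsup_{t\to\infty}\|x-h(u)\|\le\frac{\rho\,\delta}{1-\rho}. \tag{7}$$

The proof is given in the Appendix. By the second inequality, the running cost $\phi(u)+\psi(x)$ obeys the same bound as $J(u)$ in the limit $\eta\to0$. The next result addresses Problem 1.

**Theorem 2 (*Worst-case price*).** We have $P(1,\kappa)=P(m,1)=\frac12$. For $m\ge2$ and $1<\kappa<\infty$,
$$\max\Big\{\frac12,\ \Big(\frac8{\ln\kappa}+\frac5m\Big)^{-1}\Big\}\le P(m,\kappa)\le\Gamma . \tag{8}$$
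Moreover, for every finite $\kappa$ and every $m$, respectively,
$$\frac{\ln\kappa}8\le\sup_m P(m,\kappa)\le\frac{\ln\kappa}8+\frac12,\qquad \frac m2\le P(m,\infty)\le\frac{2m}3-\frac16 .$$
In particular, $P(m,\kappa)$ is within absolute constant factors of $\min\{m,1+\ln\kappa\}$.

*Proof.* The upper bounds follow by letting $\eta\to0$ in Theorem 1. The lower bounds follow from Propositions 1, 3, and 4 below, letting $m\to\infty$ in (8) for the supremum over $m$. ∎

**Remark 1 (*Comparison with general gradient errors*).** The gradient error in (4) has norm at most $\ell_x\|H\|\delta$. Let $\phi=0$, let $J$ be quadratic with smallest curvature $\mu>0$, and let $\mathcal C$ be large. A constant gradient error of that norm along the flattest direction produces an equilibrium with excess cost $(\ell_x\|H\|\delta)^2/(2\mu)=\frac\kappa2\ell_x\delta^2$. Hence Theorem 1 cannot be derived from the norm of the gradient error alone.

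**Remark 2 (*Role of the assumptions*).** The setting of [1] allows a nonlinear $h$, with $H$ replaced by its Jacobian, and requires only $J$ to be convex. Neither relaxation is possible in Theorem 1. Take $\dot x=-x+h(u)$, $\psi=\frac12\|x\|^2$, $0<\mu\le1$, and a large interval $\mathcal C$, in either of these cases:

- $h(u)=u$, $\phi(u)=\frac{\mu-1}2u^2$, and $\hat x=x+\delta$;
- $h(u)=(\cos u,\sin u)$, $\phi(u)=\frac\mu2u^2$, and $\hat x=x+\delta h'(-\delta/\mu)$.

In both cases, $J(u)=\frac\mu2u^2$ up to a constant, $\ell\le2$, and $u=-\delta/\mu$ is an equilibrium. Its excess cost is $\delta^2/(2\mu)\ge\kappa\delta^2/4$.

## IV. Optimization at the Minimal Price

This section addresses Problem 2.

### A. Algorithm Description

The modified controller runs the gradient flow on an internal variable $y$ and applies a slow average to the plant. The known matrix $H$ translates the state estimate from the applied input to $y$, as in internal model control.

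> **Algorithm 1: Averaged Optimization with State Perception**
>
> Given: $\mathcal C$, $\nabla\phi$, $\nabla\psi$, $H$, gains $\eta,\alpha>0$, and $y(0),u(0)\in\mathcal C$.
>
> For $t\ge0$:
> $$\begin{aligned} v&=\Pi_{\mathcal C}\big\{y-\eta\big(\nabla\phi(y)+H^\top\nabla\psi(\hat x+H(y-u))\big)\big\},\\ \dot y&=v-y,\qquad \dot u=\alpha(v-u). \end{aligned}$$

### B. Analysis of Algorithm 1

We first record the price that cannot be avoided.

**Proposition 1 (*Lower bound for all controllers*).** For every $m$, there are two instances with $\kappa=1$, differing only in $w$, with the following property. Any deterministic controller that observes only $\hat x$ has $\limsup_t(J(u)-J^*)\ge\frac12\ell_x\delta^2$ on one of them, under a constant perception bias.

*Proof.* Let $\dot x=-x+u+w$, $\phi=0$, $\psi=\frac12\|x\|^2$, and $\delta=1$, and let $\mathcal C$ be the unit ball. Take $w=\pm b_1$, $x(0)=w$, and $\hat x=x-w$. For both signs, $\dot{\hat x}=-\hat x+u$ and $\hat x(0)=0$, so the controller produces the same input. Both optimal values are zero, and the two costs sum to $\|u\|^2+1\ge1$ at every time. ∎

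**Proposition 2 (*Performance of Algorithm 1*).** Let Assumptions 1–3 hold and let $\eta\ell<2$. Then Algorithm 1 guarantees
$$\limsup_{t\to\infty}\big(J(u)-J^*\big)\le\frac{\ell_x(\delta+\alpha\gamma R)^2}{2-\eta\ell}+\frac{\alpha R^2}{2\eta}.$$
For $\alpha=\eta^2$ and $\eta\to0$, this bound tends to $\frac12\ell_x\delta^2$.

*Proof.* Normalize $J^*=0$ and put $d=(y-v)/\eta$. The pointwise inequalities (A2) and (A5) of the Appendix apply with $y$ in place of $u$ and $\hat x+H(y-u)$ in place of $\hat x$. They give
$$\langle d,v-u^*\rangle\ge J(v)-\tfrac12\sigma^2,\qquad \sigma\le\eta\sqrt\ell\,\|d\|+\sqrt{\ell_x}\,\|\hat x-h(u)\| .$$
By Young's inequality, $\frac12\sigma^2\le\eta\|d\|^2+B$, where $B:=\ell_x\|\hat x-h(u)\|^2/(2-\eta\ell)$. Therefore
$$\frac{d}{dt}\frac{\|y-u^*\|^2}{2\eta}=-\langle d,v-u^*\rangle-\eta\|d\|^2\le-J(v)+B. \tag{9}$$
Convexity gives $\frac d{dt}J(u)\le\alpha(J(v)-J(u))$. Hence $V:=J(u)+\frac\alpha{2\eta}\|y-u^*\|^2$ satisfies
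$$\dot V\le-\alpha V+\alpha\Big(B+\frac{\alpha R^2}{2\eta}\Big).$$
Since $\|\dot u\|\le\alpha R$, (2) gives $\limsup_t\|\hat x-h(u)\|\le\delta+\alpha\gamma R$. The claim follows from $J(u)\le V$. ∎

**Remark 3 (*Peaks and averages*).** Inequality (9) also holds for the controller (4), with $y=u$. Add $\frac d{dt}J(u)\le J(v)-J(u)$, integrate, and use (7). For $\rho<1$, this bounds the long-run average excess cost of (4) by $\ell_x\delta^2/((2-\eta\ell)(1-\rho)^2)$. Thus the growth of $P$ with $m$ and $\kappa$ is due entirely to recurring peaks.

## V. Application to Linear-Quadratic Regulation

We now show that quadratic costs attain the logarithmic constant. Fix $m\ge2$ and $1<\kappa<\infty$. Let $\Lambda=\operatorname{diag}(\lambda_i)$ with $\lambda_i=\kappa^{(i-1)/(m-1)}$, and consider
$$\dot x=-x+\Lambda^{1/2}u,\quad \phi=0,\quad \psi=\tfrac12\|x\|^2,\quad \mathcal C=[-2,2]^m,\quad \delta=1. \tag{10}$$
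Here $\mathcal X_0=\mathbb R^m$, $\ell_x=\mu=1$, $\ell=\kappa$, and $J^*=0$.

**Proposition 3 (*Periodic orbits with high peaks*).** For every $\varepsilon>0$ and all sufficiently small $\eta$, the loop (4), (10) has a periodic trajectory with
$$\max_tJ(u(t))\ge\Big(\frac8{\ln\kappa}+\frac5m\Big)^{-1}-\varepsilon .$$
If $m\ge3$, one can take $\hat x=\hat p(x)$, where $\hat p$ is a smooth time-invariant map, depending on $\eta$, with $\sup_x\|\hat p(x)-x\|\le1$.

*Proof.* Let $c=(1,\dots,1)/\sqrt m$ and $I:=\int_0^\infty\|\Lambda\exp(-\Lambda s)c\|\,ds$. Then
$$I=\frac1{\sqrt m}\int_0^\infty\sqrt{S(s)}\,\frac{ds}s,\qquad S(s):=\sum_{i=1}^m(\lambda_is)^2\exp(-2\lambda_is).$$
As functions of $\ln s$, the summands are translates of one unimodal function with integral $1/4$ and maximum $\exp(-2)$. Their spacing is $\Delta=\ln\kappa/(m-1)$. A superlevel interval of length $L$ contains at most $L/\Delta+1$ points of a grid with this spacing. Integrating over levels gives $\sup S\le1/(4\Delta)+\exp(-2)$. Since $\int_0^\infty S\,ds/s=m/4$ and $\sqrt S\ge S/\sqrt{\sup S}$,
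$$\frac{I^2}2\ge\frac m{32\sup S}\ge\Big(\frac8{\ln\kappa}+\frac5m\Big)^{-1}.$$

For a smooth periodic signal $\xi$ with $\|\xi\|<1$, let $X$ be the periodic solution of $X'=-\Lambda(X+\xi)$. Each coordinate of $X$ lies in $(-1,1)$, and
$$\langle c,X(0)\rangle=-\int_0^\infty\langle\Lambda\exp(-\Lambda s)c,\ \xi(-s)\rangle\,ds .$$
On a long interval $[0,T]$, choose $\xi(-s)$ opposite to $\Lambda\exp(-\Lambda s)c$ and of norm close to one. Extend it smoothly with period $T+1$ and norm below one. In this way we obtain $\frac12\|X(0)\|^2>\frac12I^2-\varepsilon$.

Evaluating $X$ and its derivatives at $\eta t$, set
$$x=X,\qquad u=\Lambda^{-1/2}(X+\eta X'),\qquad \hat x=-\Lambda^{-1}(X'+\eta X'').$$
These signals satisfy the plant equation and $\dot u=-\eta\Lambda^{1/2}\hat x$. For small $\eta$, both $u$ and $u+\dot u$ lie in $\mathcal C$, so (4) holds. Also, $\hat x-x=\xi-\eta\Lambda^{-1}X''$ has norm below one for small $\eta$, and $J(u(0))\to\frac12\|X(0)\|^2$. This proves the first claim.

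For $m\ge3$, smooth embeddings of the circle are $C^1$-dense among smooth closed curves in $\mathbb R^m$ [14, Ch. 2]. The requirements $\|X+\Lambda^{-1}X'\|<1$ and $\frac12\|X(0)\|^2>\frac12I^2-\varepsilon$ are $C^1$-open, so we may take $X$ to be an embedding. Then $\hat x-x$ is a smooth function of the point $x$ on this curve. Extend it to a tubular neighborhood by retraction, and multiply by a smooth cutoff. The result defines $\hat p(x)-x$. ∎

## VI. Application to a Plant with One State

The previous example has as many states as inputs, which might suggest that the price is limited by the number of perceived quantities. It is not. A single reading can act as a ratchet: each time it flips, the input moves along a new edge of $\mathcal C$ and the input cost rises by almost $\frac12$.

**Proposition 4 (*One misread state*).** Let $m\ge1$ and $0<\varepsilon\le\frac14$. There are a scalar plant $\dot x=-x+h(u)$ with $h$ affine, a linear cost $\phi$, and a simplex $\mathcal C\subset\mathbb R^m$ with the following property. For $\psi=\frac12x^2$, $\delta=1$, and all small $\eta$, some trajectory with a time-varying perception error satisfies
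$$\limsup_{t\to\infty}\big(J(u)-J^*\big)\ge(\tfrac12-\varepsilon)m-O(\eta).$$

*Proof.* Put $c=\frac12-\varepsilon$, $M=m/\varepsilon$, and $b_0=0$. For $j=1,\dots,m$, define
$$a_j=M^{-j}(b_j-b_{j-1}),\qquad X_j=a_1+\dots+a_j,\qquad \nu_j=\varepsilon a_j/\|a_j\|^2 .$$
Let $\mathcal C$ be the simplex with vertices $X_0=0,X_1,\dots,X_m$. Define the affine functions $\phi$ and $h$ by $\phi(X_i)=ci$ and $h(X_i)=\frac12(-1)^{i+1}$. Starting from $x(0)=0$, the state remains in $[-\frac12,\frac12]$. Hence every measurable signal $\hat x$ with values in $\{-\frac12,0,\frac12\}$ satisfies Assumption 3.

*Motion along one edge.* In phase $j$, hold $\hat x=\frac12(-1)^j$, so that $g_j:=\nabla\phi+H^\top\hat x$ is constant. The affine function
$$L_j(y):=\phi(y)+\tfrac12(-1)^jh(y)+\langle\nu_j,y\rangle$$
has gradient $g_j+\nu_j$. Whenever the indices exist,
$$\langle\nu_j,a_j\rangle=\varepsilon,\qquad \langle\nu_j,a_{j+1}\rangle\ge-\varepsilon/M,\qquad \langle\nu_j,a_{j-1}\rangle=-m/2,$$
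and $\nu_j$ is orthogonal to all other $a_i$. Consequently,
$$\begin{aligned}
L_j(X_j)-L_j(X_{j-1})&=c-\tfrac12+\varepsilon=0,\\
L_j(X_i)-L_j(X_j)&\ge c-\varepsilon/M\ge0&&(i>j),\\
L_j(X_i)-L_j(X_{j-1})&\ge-c(m-1)-\tfrac12+\tfrac m2\ge0&&(i<j-1).
\end{aligned}$$
Thus every point of the edge $[X_{j-1},X_j]$ minimizes $L_j$ over $\mathcal C$. It follows that $\Pi_{\mathcal C}(u-\eta g_j)=u+\eta\nu_j$ whenever $u+\eta\nu_j$ lies on this edge. Give phase $j$ the duration $\|a_j\|^2/(\eta\varepsilon)-1$. The solution starting at $X_{j-1}$ then ends at $X_j-\eta\nu_j$.

*Concatenation.* For a fixed $\hat x$, the map $u\mapsto v$ in (4) is nonexpansive, so the distance between two solutions does not increase. If we start within $\eta$ of $X_0$ and run phases $1,\dots,m$, we therefore end within $\eta(1+\sum_j\|\nu_j\|)$ of $X_m$. At that vertex, $J(X_m)-J^*\ge J(X_m)-J(X_0)=cm$.

*Return.* Now hold $\hat x=0$. The projection inequality at $X_0=0$ gives
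$$\frac d{dt}\tfrac12\|u\|^2\le-\eta\phi(v)-\|v-u\|^2 .$$
The right-hand side is continuous in $u$ and negative on $\mathcal C\setminus\{0\}$. Hence $u$ returns to within $\eta$ of $X_0$ in finite time, and the cycle can be repeated indefinitely. ∎

## VII. Conclusions

For stable plants with affine steady-state maps, constant disturbances, and smooth convex costs, the low-gain price of state perception has order $\min\{m,1+\ln\kappa\}$. When $m$ is unrestricted, general convex costs and constraints are worse than quadratic ones by at most an additive $\frac12$. Averaging reduces the price to the optimal value $\frac12$, at the expense of a slower response. We have not determined the slope of $P(m,\infty)$ within $[\frac12,\frac23]$, and we have not treated time-varying disturbances.

## Appendix: Proof of Theorem 1

The proof has seven steps. We view the controller as a perturbed gradient flow of a Moreau envelope, bound this envelope in two ways, and conclude with a small-gain argument.

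*(1 – Change of variables)* Normalize $J^*=0$. Let $F:=J+\iota_{\mathcal C}$ and $E:=F_\eta$. Then $\min E=E(u^*)=0$, and the sets $K_c:=\{E\le c\}$ are compact and convex. Put $d:=(u-v)/\eta$. In the slow time $s=\eta t$, the controller reads $u'=-d$.

Write $F(y)=\Psi(Ay)+\chi(y)$, where $\chi=\iota_{\mathcal C}$ and
$$Ay=\big(\sqrt{\ell_u}\,y,\ \sqrt{\ell_x}\,Hy\big),\qquad \Psi(y_1,y_2)=\phi\Big(\frac{y_1}{\sqrt{\ell_u}}\Big)+\psi\Big(\frac{y_2}{\sqrt{\ell_x}}+h_w(w)\Big).$$
If $\ell_u=0$, drop the first block and include the affine function $\phi$ in $\chi$. In both cases, $\Psi$ is convex and $1$-smooth, and $\|A\|^2\le\ell$.

Let $e:=A(u-v)+\big(0,\sqrt{\ell_x}(\hat x-h(u))\big)$. The optimality condition for the projection in (4) becomes
$$d-A^\top g\in\partial\chi(v),\qquad g:=\nabla\Psi(Av+e), \tag{A1}$$
and
$$\sigma:=\|e\|\le\sqrt\ell\,\|u-v\|+\sqrt{\ell_x}\,\|\hat x-h(u)\| . \tag{A2}$$
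By (2) and compactness of $\mathcal C$, $\bar\sigma:=\limsup_t\sigma$ is finite. In Steps 4–6, we fix $\sigma_0>\bar\sigma$ and consider only times late enough that $\sigma\le\sigma_0$.

*(2 – Comparison with exact gradients)* Let $q\in\partial F(b)$, so that $q-A^\top\nabla\Psi(Ab)\in\partial\chi(b)$. Put $r:=g-\nabla\Psi(Ab)$. Monotonicity of $\partial\chi$, followed by (F1), gives
$$\langle d-q,v-b\rangle\ge\langle r,A(v-b)\rangle\ge\|r\|^2-\sigma\|r\| . \tag{A3}$$
By convexity, (A1), and (F1), we also have, for every $y$,
$$\begin{aligned}
F(y)&\ge\Psi(Av+e)+\chi(v)-\langle g,e\rangle+\langle d,y-v\rangle,\\
\Psi(Av+e)+\chi(v)&\ge F(b)+\langle q,v-b\rangle+\langle\nabla\Psi(Ab),e\rangle+\tfrac12\|r\|^2 .
\end{aligned}$$
Combining these inequalities,
$$F(y)\ge F(b)+\langle q,v-b\rangle+\langle d,y-v\rangle+\tfrac12\|r\|^2-\sigma\|r\| . \tag{A4}$$
The choice $b=v$, $q=\nabla J(v)$ yields
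$$\langle d,v-y\rangle\ge F(v)-F(y)-\tfrac12\sigma^2 . \tag{A5}$$

Now take any $a\in\mathbb R^m$, and choose $q=\nabla E(a)$ and $b=a-\eta q$, as in (F2). Then $u-a=(v-b)+\eta(d-q)$. Add $\|z-y\|^2/(2\eta)$ to both sides of (A4) and minimize over $y$. Using $E(a)=F(b)+\frac\eta2\|q\|^2$, we obtain, for every $z$,
$$E(z)\ge E(a)+\langle q,u-a\rangle+\langle d,z-u\rangle+\tfrac\eta2\|d-q\|^2+\tfrac12\|r\|^2-\sigma\|r\| . \tag{A6}$$
For $a=u$, this gives
$$\langle d,u-z\rangle\ge E(u)-E(z)-\tfrac12\sigma^2 . \tag{A7}$$
For general $a$, (A3) implies $\langle d-q,u-a\rangle\ge\|r\|^2-\sigma\|r\|$. Adding this to (A6) and using $\frac32\|r\|^2-2\sigma\|r\|\ge-\frac23\sigma^2$, we get
$$\langle d,2u-a-z\rangle\ge E(a)-E(z)+2\langle\nabla E(a),u-a\rangle-\tfrac23\sigma^2 . \tag{A8}$$

*(3 – Comparison at nearby points)* We claim that, for all $a\in\mathbb R^m$ and $\beta\ge0$,
$$\langle d-\nabla E(a),u-a\rangle\ge-\beta\ell\|u-a\|^2-\frac{\sigma^2}{4(1+\beta)} . \tag{A9}$$
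Keep $q$, $b$, and $r$ as above. Put $j=d-q$, $D=v-b$, and $U=u-a=D+\eta j$. By (A3) and the Cauchy–Schwarz inequality,
$$-\langle j,D\rangle\le\|r\|\min\big\{\sqrt\ell\,\|D\|,\ \sigma-\|r\|\big\}\le\omega\big(\sqrt\ell\,\|D\|\big),$$
where $\omega(\tau)=\tau(\sigma-\tau)$ for $\tau\le\sigma/2$ and $\omega(\tau)=\sigma^2/4$ otherwise. The ratio $\omega(\tau)/\tau$ is nonincreasing.

The same bound holds with $U$ in place of $D$. This is clear if $\langle j,U\rangle\ge0$. Otherwise, the convex function $\tau\mapsto\|D+\tau j\|$ has a negative derivative at $\eta$. Hence $\|D\|\ge\|U\|>0$, and comparing its derivatives at $0$ and $\eta$ gives
$$-\frac{\langle j,U\rangle}{\|U\|}\le-\frac{\langle j,D\rangle}{\|D\|}\le\frac{\omega(\sqrt\ell\,\|D\|)}{\|D\|}\le\frac{\omega(\sqrt\ell\,\|U\|)}{\|U\|}.$$
Finally, $\omega(\tau)\le\beta\tau^2+\sigma^2/(4(1+\beta))$. For $\tau\le\sigma/2$ this is Young's inequality, and for larger $\tau$ it follows because $\omega$ is constant there. This proves (A9).

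*(4 – Bound in terms of the condition number)* Suppose $\mu>0$. Let $E_\lambda=F_{\eta+\lambda}$ for $\lambda\ge0$, and put $q=\nabla E_\lambda(u)$. By (F2) applied to $E$, we have $q=\nabla E(u-\lambda q)$. Define
$$\big(\theta(\lambda),k(\lambda)\big):=\begin{cases}\Big(\dfrac{1+\ell\lambda}2,\ \dfrac\ell{2(1+\ell\lambda)}\Big),&\lambda\le1/\ell,\\[2mm] \Big(1,\ \dfrac1{4\lambda}\Big),&\lambda\ge1/\ell .\end{cases}$$
For $\lambda>0$, apply (A9) with $a=u-\lambda q$ and $\beta=(1-\theta)/(\ell\lambda)$, and divide by $\lambda$:
$$\langle d,q\rangle\ge\theta(\lambda)\|q\|^2-k(\lambda)\sigma_0^2 . \tag{A10}$$

First hold $\lambda=1/\mu$. Then $\frac d{ds}E_\lambda(u)\le-\|q\|^2+\mu\sigma_0^2/4$. Strong convexity gives $F(b)\le\|q\|^2/(2\mu)$ whenever $q\in\partial F(b)$. Thus (F2) yields $E_\lambda(u)\le(1/\mu+\eta/2)\|q\|^2$, and therefore
$$\limsup_{s\to\infty}E_{1/\mu}(u)\le\Big(\frac14+\frac{\eta\mu}8\Big)\sigma_0^2 .$$

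Next, starting at an arbitrary late time, decrease $\lambda$ from $1/\mu$ to $0$ according to $\lambda'=-2\theta(\lambda)$. This takes a fixed finite time. During it, (F2) and (A10) give
$$\frac d{ds}E_{\lambda(s)}(u(s))=-\langle d,q\rangle+\theta\|q\|^2\le k\sigma_0^2 .$$
The total increase is at most $\sigma_0^2$ times
$$\int_0^{1/\mu}\frac{k}{2\theta}\,d\lambda=\int_0^{1/\ell}\frac{\ell\,d\lambda}{2(1+\ell\lambda)^2}+\int_{1/\ell}^{1/\mu}\frac{d\lambda}{8\lambda}=\frac14+\frac{\ln\kappa}8 .$$
Since $E_0=E$ and the starting time is arbitrary,
$$\limsup_{s\to\infty}E(u)\le\Big(\frac12+\frac{\ln\kappa}8+\frac{\eta\mu}8\Big)\sigma_0^2 . \tag{A11}$$

*(5 – Position of the input relative to two sublevel sets)* Let $c\ge0$ and $c'>c+\frac23\sigma_0^2$. We claim that, at every sufficiently late time,
$$\text{there is } a\in K_{c'}\text{ such that }\langle a-u,z-u\rangle\le0\text{ for all }z\in K_c . \tag{A12}$$
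Fix $z\in K_c$, and consider the locally Lipschitz function
$$W_z(u):=\min_{a\in K_{c'}}\langle a-u,z-u\rangle .$$
Suppose $W_z(u)>0$, and let $a$ attain the minimum. Then $u\ne z$, and $a$ maximizes $\langle\cdot,u-z\rangle$ over $K_{c'}$. Since $c'>\min E$, the optimality conditions give $E(a)=c'$ and $\nabla E(a)=\vartheta(u-z)$ with $\vartheta>0$. In particular, $\langle\nabla E(a),u-a\rangle=\vartheta W_z(u)>0$.

Freezing $a$ gives a smooth upper bound for $W_z$ that is exact at the current point. By (A8), at almost every time with $W_z(u)>0$,
$$\frac d{ds}W_z(u)\le-\langle d,2u-a-z\rangle\le-\big(c'-c-\tfrac23\sigma_0^2\big)<0 .$$
The values $W_z(u)$ are bounded uniformly over $z\in K_c$ and $u\in\mathcal C$. Hence, after a time independent of $z$, the inequality $W_z(u)\le0$ holds permanently.

The function $\langle a-u,z-u\rangle$ is affine in each of $a$ and $z$, and both sets are compact and convex. The minimax theorem lets us exchange the maximum over $z$ with the minimum over $a$, which proves (A12).

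*(6 – Bound in terms of the number of inputs)* Fix $\varepsilon>0$, and set
$$c_i=i\big(\tfrac23\sigma_0^2+2\varepsilon\big)\quad(0\le i\le m-1),\qquad c_*=c_{m-1}+\tfrac12\sigma_0^2+\varepsilon .$$
Consider a sufficiently late time at which $E(u)>c_*$. Let $a_0=u^*$. For $1\le i\le m-1$, let $a_i$ be given by (A12) with $c=c_{i-1}+\varepsilon$ and $c'=c_i$. Then $E(a_i)\le c_i$, so $a_i\ne u$.

For $j<i$, the point $a_j$ is interior to $K_{c_{i-1}+\varepsilon}$. The nonconstant affine function $z\mapsto\langle a_i-u,z-u\rangle$ is nonpositive on this set, so it is negative at $a_j$. Together with convexity and (A7), this gives
$$\langle a_i-u,a_j-u\rangle<0\quad(i\ne j),\qquad \langle\nabla E(u),a_i-u\rangle<0,\qquad \langle d,a_i-u\rangle<0 .$$
If $\langle d,\nabla E(u)\rangle$ were negative, we would have $m+2$ vectors with pairwise negative inner products, contrary to (F3). Therefore $\frac d{ds}E(u)=-\langle d,\nabla E(u)\rangle\le0$ whenever $E(u)>c_*$. Thus, at late times, the input cannot leave $K_{c_*}$.

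The input also cannot stay outside $K_{c_*}$ forever, because there (A7) gives $\frac d{ds}\frac12\|u-u^*\|^2\le-\varepsilon$. Letting $\varepsilon\to0$,
$$\limsup_{s\to\infty}E(u)\le\Big(\frac12+\frac23(m-1)\Big)\sigma_0^2 . \tag{A13}$$

*(7 – Closing the loop)* Letting $\sigma_0\downarrow\bar\sigma$ in (A11) and (A13) gives $\limsup E(u)\le(\Gamma+\eta\mu/8)\bar\sigma^2$.

Put $\zeta:=A^\top(g-\nabla\Psi(Av))$. Then $\|\zeta\|^2\le\ell\sigma^2$, and $d-\zeta\in\partial F(v)$ by (A1). Hence
$$E(u)\ge\min_y\Big\{F(v)+\langle d-\zeta,y-v\rangle+\frac{\|u-y\|^2}{2\eta}\Big\}=J(v)+\frac\eta2\|d\|^2-\frac\eta2\|\zeta\|^2 .$$
Since $\dot u=-\eta d$ and $\mu\le\ell$, it follows that
$$\limsup_{t\to\infty}\Big(J(v)+\frac{\|\dot u\|^2}{2\eta}\Big)\le(\Gamma+\eta\ell)\,\bar\sigma^2 . \tag{A14}$$
Because $J(v)\ge0$, this implies $\limsup\|\dot u\|\le\sqrt{2\eta(\Gamma+\eta\ell)}\,\bar\sigma$. Substituting into (A2), and using (2) and Assumption 3, we find $\bar\sigma\le\sqrt{\ell_x}\,\delta+\rho\bar\sigma$. Thus
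$$\bar\sigma\le\frac{\sqrt{\ell_x}\,\delta}{1-\rho}.$$
By (2), $\limsup\|x-h(u)\|\le\rho\bar\sigma/\sqrt{\ell_x}$, which gives the second inequality in (7). Finally, convexity gives $\frac d{dt}J(u)\le J(v)-J(u)$, so $\limsup J(u)\le\limsup J(v)$. The first inequality in (7) now follows from (A14). ∎
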